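\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\asg}{\mathrm{asg}}

\title{Two-Sided Manipulation and the Limits of Diagnostic Tests\\ in Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ishihara and Sawada show that a continuous density of the running variable implies identification when manipulation is one-sided. We determine how far this extends to two-sided manipulation whose direction is determined by $k$ observed covariates. A continuous density and balanced covariate means guarantee identification exactly when the covariate regions of the two directions have disjoint convex hulls, as they do when the direction is the sign of an unknown linear index. Under such an index, with bounded outcomes, H\"older smoothness $\beta$, and covariates whose projections have bounded densities and second moments, we find the number of observations needed to detect a bias $\eps$, up to constants free of $k$ and $\eps$. For $\beta=2$ it is
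$\min\{k^{1/2}\eps^{-5},\ k^{6/7}(\log ek)^{5/7}\eps^{-5/2}\}$.
For fixed $k$, the usual rate $n^{-2/5}$ is therefore attainable, although density tests and conventional mean-balance statistics can miss a bias of any order below $n^{-1/5}$.
\end{abstract}

A regression discontinuity (RD) study is usually defended with a density test and a list of covariate balance tests. Ishihara and Sawada (2020, henceforth IS) explain when this defense works. If every precise manipulation pushes units toward the same side of the cutoff, a continuous density implies identification. It also implies covariate balance, so the balance tests add nothing in the population.

Some designs are not one-sided. IS give the example of union elections, where either party may object to a loss and obtain a new vote. The two kinds of objection can cancel in the density. IS also ask whether covariates can be used against a failure of identification.

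In this study, we let the \emph{direction} of manipulation depend on covariates. Who manipulates, and by how much, may still depend on anything, including the potential outcomes. If the direction is the sign of an unknown linear index, the density and the covariate means together deliver identification. Some restriction of this kind is needed: if the direction may be an arbitrary function of even one continuous covariate, no test has worst-case power above its size.

Our main result is a lower bound on the cost of this extension, with a test that attains it. Suppose that outcomes are bounded, that the design has H\"older smoothness $\beta$ on each side of the cutoff, and that projections of the $k$ covariates have bounded densities and second moments. Put
\begin{equation}\label{eq.N}
\gamma=2+\frac1\beta,\qquad
\delta_k=\big(\sqrt k\,\log (ek)\big)^{-1/(\gamma+1)},\qquad
N(k,\eps)=\frac{\sqrt k}{\{\eps\max(\eps,\delta_k)\}^{\gamma}} .
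\end{equation}
Under the index restriction, $N(k,\eps)$ observations are necessary and sufficient, up to constants, to detect manipulation that causes a small bias $\eps$. One-sided manipulation takes order $\eps^{-\gamma}$ observations. For $\eps\le\delta_k$, the price of an unknown direction is thus the factor
\[
k^{\frac{5\beta+2}{6\beta+2}}\,(\log ek)^{\frac{2\beta+1}{3\beta+1}} .
\]
This is larger than the $\sqrt k$ of a test of $k$ means and smaller than the $k$ of a search over all indices. The lower bound requires no precise control of the score. In it, some losers simply draw their score once more.

\section{Related literature and our contributions}

We contribute first to the literature on what RD diagnostics imply. Hahn, Todd and van der Klaauw (2001) give the continuity condition, and Lee (2008) and McCrary (2008) introduce the diagnostics. IS and Gerard, Rokkanen and Rothe (2020) connect the density to identification under one-sided restrictions. Hait (2026) turns a confidence interval for the density jump into a bias bound, again under a one-directional restriction. For elections, Caughey and Sekhon (2011) document sorting by incumbency, and Eggers et al.\ (2015) test the density of the incumbent party's margin. In our terms, this is the case of a known index.

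Second, we contribute to the theory of balance tests. Canay and Kamat (2018) test continuity of the whole covariate distribution. Fusejima, Ishihara and Sawada (2023) test the density and the covariate means jointly. These papers establish validity under the null. We give a condition under which the joint null implies identification, and we find the smallest bias that any test can detect. To our knowledge, this rate is new.

Several of our tools come from elsewhere. The argument for Proposition \ref{prop.id}(a) is that of Chow (1961), who showed that a threshold function is determined by its moments of degree at most one. The Markov step in Lemma \ref{lem.three} is familiar from robust versions of that theorem (De et al., 2014). Our sign restriction is the analogue of a halfspace with general Massart noise, for which Diakonikolas et al.\ (2022) study the computational complexity of learning. Tests that use order $\sqrt k$ observations appear in Chen and Qin (2010) for means and in Diakonikolas et al.\ (2023) for halfspaces with constant label noise. We use the $\chi^2$ mixture method of Ingster and Suslina (2003). The new ingredients are the family of designs in Theorem \ref{thm.lower} and the trade-off between means and thin slabs that determines \eqref{eq.N}.

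\section{Identification under two-sided manipulation}

We adopt the framework of IS with the cutoff at zero. The running variable is $R=MR^*(1)+(1-M)R^*(0)$, where $M$ indicates manipulation, $R^*(1)$ is the manipulated score and $R^*(0)$ is the score without manipulation. The outcome is $Y=Y(1\{R\ge0\})$, with $Y(0),Y(1)\in[0,1]$. Let $W\in\mathbb R^k$ be predetermined covariates and let $Z=(Y(0),Y(1),W)$. A \emph{design} is a joint law of all these variables. We observe $n$ independent copies of $(Y,R,W)$.

For a signed measure $\nu$, we write $\nu(g)=\int g\,d\nu$, and $\|\nu\|$ for the total mass of $|\nu|$. For $0<|r|\le1$, suppose that there are finite measures on the values of $Z$ such that
\begin{align*}
P(Z\in dz,\ R^*(0)\in dr)&=\nu^*_r(dz)\,dr,\\
P(Z\in dz,\ R^*(0)\in dr,\ M=1)&=\nu^{\sel}_r(dz)\,dr,\\
P(Z\in dz,\ R^*(1)\in dr,\ M=1)&=\nu^{\asg}_r(dz)\,dr .
\end{align*}
The last two describe the units selected from $r$ and the units assigned to $r$. The units observed at $r$ are described by $\nu_r=\nu^*_r-\nu^{\sel}_r+\nu^{\asg}_r$, and $f_R(r)=\nu_r(1)$ is the density of $R$.

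\begin{assumption}\label{ass.reg}
The three families have right and left limits at zero in total variation, denoted by subscripts $+$ and $-$, and $\nu^*_+=\nu^*_-$. Moreover, $f_R(0_\pm)>0$ and $\sup_r\nu_r(|W|^2)<\infty$.
\end{assumption}

This is the ex-ante randomization assumption of IS, stated for distributions instead of means. The jump in the population at the cutoff is
\[
J=\nu_+-\nu_-=(\nu^{\sel}_--\nu^{\sel}_+)+(\nu^{\asg}_+-\nu^{\asg}_-).
\]
If $J=0$, the continuity condition holds. In general, the RD estimand $E[Y|R=0_+]-E[Y|R=0_-]$ equals $\tau+\Delta$, where
\[
\tau=E[Y(1)-Y(0)|R=0_+],\qquad \Delta=E[Y(0)|R=0_+]-E[Y(0)|R=0_-].
\]
Here $\tau$ is the effect on the barely treated, which is the usual average effect at the cutoff when $J=0$, and $\Delta$ is the bias.

We say that manipulation \emph{favors treatment on} $A\subset\mathbb R^k$ if both $\nu^{\sel}_--\nu^{\sel}_+$ and $\nu^{\asg}_+-\nu^{\asg}_-$ are nonnegative on $\{W\in A\}$. It \emph{favors control on} $A$ if both are nonpositive there. Consider the three one-sided cases of IS, with continuity read in distribution. In each of them, $\nu^{\sel}_+$ is $0$ or $\nu^{\sel}_-$, and $\nu^{\asg}_-$ is $0$ or $\nu^{\asg}_+$. Hence, these cases and their mixtures favor treatment on all of $\mathbb R^k$.

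\begin{proposition}\label{prop.id}
Let $A$ and $A'$ be disjoint Borel sets. Consider the designs that satisfy Assumption \ref{ass.reg}, have $W\in A\cup A'$, favor treatment on $A$ and control on $A'$, and satisfy
\begin{equation}\label{eq.pass}
f_R(0_+)=f_R(0_-),\qquad E[W|R=0_+]=E[W|R=0_-].
\end{equation}
(a) If the convex hulls of $A$ and $A'$ are disjoint, every such design has $J=0$.\\
(b) If the convex hulls meet, some such design has $\Delta=1/2$.
\end{proposition}

\begin{proof}
(a) Write $J=J_A-J_{A'}$, where the two measures are nonnegative and live on $\{W\in A\}$ and $\{W\in A'\}$. The bounded second moments allow us to pass to the limit in $\nu_r(W)$, so \eqref{eq.pass} says that $J(1)=0$ and $J(W)=0$. If $J\ne0$, then $J_A$ and $J_{A'}$ have the same positive mass and the same mean of $W$. The mean of a distribution on a subset of $\mathbb R^k$ lies in the convex hull of that subset (Rubin and Wesler, 1958). Hence, the hulls meet.

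(b) Take finitely supported laws $Q$ on $A$ and $Q'$ on $A'$ with the same mean. Let $R^*(0)$ and $R^*(1)$ be uniform on $[-1,1]$, independent of each other and of $Z$. Half of the units have $W\sim Q$, $Y(0)=Y(1)=1$ and $M=1\{R^*(0)<0\}$. The other half have $W\sim Q'$, $Y(0)=Y(1)=0$ and $M=1\{R^*(0)\ge0\}$. Then $R$ is uniform and $E[W|R]$ is constant. The first group makes up $3/4$ of the units on the right and $1/4$ on the left, so $\Delta=1/2$.
\end{proof}

A half-space and its complement are disjoint convex sets. Part (a) therefore applies under the following restriction.

\begin{assumption}[Index restriction]\label{ass.index}
For some unknown $(\theta_0,\theta)\in\mathbb R^{k+1}$, manipulation favors treatment on $A=\{w:\theta_0+\theta'w\ge0\}$ and favors control on its complement.
\end{assumption}

One-sided manipulation is the case $\theta=0$.

\begin{example}
In a union election, suppose that only the stronger party can have a loss annulled, and that relative strength is a linear index of observed characteristics of the firm and the union. The new vote is not precisely controlled, so $\nu^{\asg}_+=\nu^{\asg}_-$. Elections are selected only from the left when the index is nonnegative, and only from the right when it is negative. Assumption \ref{ass.index} holds, even if the decision to object depends on the potential outcomes.
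\end{example}

\section{Detecting two-sided manipulation}

Proposition \ref{prop.id} concerns the population. For samples, we need quantitative conditions. Fix $\beta>0$, $L>0$ and $B\ge2$. A function is $(\beta,L)$-H\"older if its derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

\begin{assumption}\label{ass.smooth}
(i) $f_R(0_\pm)\ge1/B$, and for all $0<|r|\le1$, unit vectors $v$, $t\in\mathbb R$ and $\delta>0$,
\[
f_R(r)\le B,\qquad \nu_r\big((v'W)^2\big)\le B,\qquad \nu_r(t\le v'W\le t+\delta)\le B\delta .
\]
(ii) If $g$ is a measurable function of $Z$ with $|g|\le1$, or $g=v'W$ for a unit vector $v$, then $r\mapsto\nu_r(g)$ is $(\beta,L)$-H\"older on $[-1,0)$ and on $(0,1]$.
\end{assumption}

Let $\mathcal P_k$ be the set of designs that satisfy Assumptions \ref{ass.reg}--\ref{ass.smooth}. The covariate distribution is unknown and may be heavy-tailed. We test $J=0$ against $|\Delta|\ge\eps$ within $\mathcal P_k$.

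Our benchmark $P_0\in\mathcal P_k$ has no manipulation. In it, $R$ is uniform on $[-1,1]$, $W\sim\mathcal N(0,I_k)$, and $Y(0)$ and $Y(1)$ are fair coins, all independent. Thus $J=0$ and $\tau=0$.

\begin{theorem}[Lower bound]\label{thm.lower}
For every $\eta>0$ there are $c,\eps_0>0$, depending only on $(\beta,L,\eta)$, with the following property. If $k\ge1$, $0<\eps\le\eps_0$ and $n\le cN(k,\eps)$, there are designs $P_u\in\mathcal P_k$, indexed by unit vectors $u$, such that:
\begin{itemize}
\item[(i)] $\Delta=\eps$ and $\tau=-\eps$ under every $P_u$;
\item[(ii)] $R^*(0)$, $R$ and $W$ each have the same marginal law as under $P_0$, and each manipulator makes one independent redraw of its score;
\item[(iii)] the law of the sample under $P_u$, averaged over uniform $u$, is within total variation distance $\eta$ of its law under $P_0$.
\end{itemize}
Hence, a test that rejects with probability at most $\alpha$ under $P_0$ has power at most $\alpha+\eta$ against some $P_u$.
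\end{theorem}

\begin{theorem}[Upper bound]\label{thm.upper}
For every $\alpha\in(0,1)$ there is $C$, depending only on $(\beta,L,B,\alpha)$, with the following property. If $k\ge1$, $0<\eps\le1$ and $n\ge CN(k,\eps)$, there is a test based on $(R_i,W_i)_{i\le n}$ that rejects with probability at most $\alpha$ at every design in $\mathcal P_k$ with $J=0$, and at least $1-\alpha$ at every design in $\mathcal P_k$ with $|\Delta|\ge\eps$.
\end{theorem}

\begin{proof}
See Appendices \ref{apx.lower} and \ref{apx.upper}.
\end{proof}

The lower bound allows tests that use the outcomes. By (ii), it also survives knowledge of the distribution of $R^*(0)$, the other source of information suggested by IS.

To see where \eqref{eq.N} comes from, suppose that the manipulators lie within distance $\delta$ of the hyperplane that separates the two directions. The two groups then have similar covariates, and a bias $\eps$ produces a mean imbalance of only $\eps\delta$. A test of means needs $\sqrt k/(\eps\delta)^\gamma$ observations. However, manipulation is now intense inside a thin slab, and a search over slabs finds it with $k\delta\log(e/\delta)/\eps^\gamma$ observations. The two costs are of the same order at $\delta=\delta_k$. The slab must also be wide enough to hold the manipulators, which forces $\delta\gtrsim\eps$. Our test combines a density test, a test of means and a search over slabs. Theorem \ref{thm.lower} shows that nothing does better in order.

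The same rate governs inference on the treatment effect. Let
\[
\eps_{n,k}=\min\Big\{(\sqrt k/n)^{1/(2\gamma)},\ (\sqrt k/n)^{1/\gamma}/\delta_k\Big\},
\]
which solves $N(k,\eps)=n$. Call a confidence interval \emph{honest} if it covers $\tau$ with probability at least $1-\alpha$ throughout $\mathcal P_k$.

\begin{corollary}\label{cor.ci}
Let $\alpha\in(0,1/3)$ and $n\ge\sqrt k$. There are $c,C>0$, depending only on $(\beta,L,B,\alpha)$, such that the following hold. Every honest interval has length at least $c\eps_{n,k}$ with probability at least $1-3\alpha$ under $P_0$. Some honest interval has length at most $C\eps_{n,k}$ with probability at least $1-\alpha$ at every design in $\mathcal P_k$ with $J=0$.
\end{corollary}

For fixed $k$, this length has the usual order $n^{-\beta/(2\beta+1)}$. For growing $k$, it tends to zero if and only if $k=o(n^2)$.

\begin{remark}\label{rem.vc}
The last inequality in Assumption \ref{ass.smooth}(i) excludes discrete covariates. Without it, a search over all half-spaces still succeeds with $Ck\eps^{-\gamma}$ observations (see the end of Appendix \ref{apx.upper}). The usual rate for fixed $k$ therefore extends to discrete covariates.
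\end{remark}

\section{Discussion for empirical practice}

\subsection{What the conventional diagnostics can miss}

Under the index restriction, the null hypotheses of the conventional tests imply identification. The tests themselves can nevertheless be far from optimal, even with one covariate.

\begin{corollary}\label{cor.conv}
Fix $k$ and let $0<\eps_n=o(n^{-\beta/(4\beta+2)})$. For large $n$, there are designs in $\mathcal P_k$ with $\Delta=\eps_n$ under which the scores have exactly the same law as under $P_0$, and the following holds. Let $\omega_1,\dots,\omega_n$ be weights that depend only on the scores, with $\sum_i\omega_i^2=1$ and $\max_i|\omega_i|\to0$ in probability. Then the law of $\sum_i\omega_iW_i$ given the scores converges in probability to $\mathcal N(0,I_k)$, which is its law under $P_0$.
\end{corollary}

This covers the usual local polynomial balance statistics, of any order, with bandwidths that are fixed in advance or chosen from the scores. For $\beta=2$, these statistics and the density test can miss any bias of order below $n^{-1/5}$, while the estimate has a standard error of order $n^{-2/5}$. In our construction, the manipulators are those for whom the two parties are almost evenly matched. Comparing the density within bands of a covariate index reveals them, but comparing means does not.

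\subsection{Failure of the index restriction}

One might hope to assume only that the covariates determine the direction. Continuity of the joint distribution of $(R,W)$ then still implies $J=0$, but no sample can confirm this.

\begin{proposition}\label{prop.none}
Let $k=1$ and let $\eps>0$ be at most a constant that depends only on $(\beta,L)$. Consider the designs with $\Delta=\eps$ that satisfy Assumptions \ref{ass.reg} and \ref{ass.smooth}, favor treatment on some finite union of intervals, and favor control elsewhere. For every $n$ and every test, the infimum of the power over these designs is at most the rejection probability under $P_0$.
\end{proposition}

Thus, a defense of a two-sided design by diagnostic tests needs an argument that limits how the direction varies with the covariates.

\section{Conclusion}

The identification result of IS extends to two-sided manipulation whose direction follows a linear index, and the balance tests are then no longer redundant. Under Assumptions \ref{ass.reg}--\ref{ass.smooth}, the sample size that the extension requires is of exact order $N(k,\eps)$.

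Three limitations remain. The direction must be determined by observed covariates, so opposite manipulations among observationally identical units are excluded. Our test uses $(\beta,L,B)$ and $\eps$, and its constants are not optimized. Finally, the search over slabs is expensive for large $k$, and we do not know whether a polynomial-time test attains the rate.

\appendix

\section{Appendix. Proof of Theorem \ref{thm.lower}}\label{apx.lower}

Here $C$ denotes constants that depend only on $(\beta,L)$. We set $\sgn(0)=1$ and let $X$ be standard normal.

\paragraph{Step 1: the designs.}
Fix an even $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and $0$ outside $[-1,1]$, and write $\zeta_h(r)=\zeta(r/h)$. Let $C_1\ge18$ be a constant chosen in Step 2, and let $\eps\le\eps_0=1/C_1$. For any $\delta\in[18\eps,1]$, define
\begin{gather*}
j(x)=\sgn(x)1\{|x|\le\delta\},\qquad q(x)=\sqrt{\pi/2}\,\sgn(x),\qquad
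a=\frac{\eps}{P(|X|\le\delta)},\qquad \lambda=aE[Xj(X)],\\
h=(C_1\eps)^{1/\beta},\qquad b=(C_1\eps\delta)^{1/\beta},\qquad
\psi(r)=\sgn(r)\{\zeta_h(r)-\zeta_b(r)\}.
\end{gather*}
Since $2\delta/3\le P(|X|\le\delta)\le\delta$, we have
\[
a\le\frac{3\eps}{2\delta}\le\frac1{12},\qquad \lambda\le\eps\delta\le\frac1{18}.
\]
Also $E[Xq(X)]=1$ and $b\le h\le1$. The function $\psi$ is smooth, is bounded by one, and vanishes near zero and for $|r|>h$.

Write $Y(d)=(1+y_d)/2$ with $y_d=\pm1$. For a unit vector $u$, put $x=u'w$, $s=\sgn(x)$ and $\ell(r,x)=a\zeta_h(r)|j(x)|$. All densities below are relative to $P_0$. The population under $P_u$ has two groups.
\begin{itemize}
\item \emph{Challengers} have $y_0=y_1=s$, and $(R^*(0),W)$ has subdensity $2\ell$ among them. They manipulate exactly when $\sgn R^*(0)\ne s$. Their new score $R^*(1)$ is drawn independently from the density proportional to $\zeta_h$, which is also the law of their first score.
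\item \emph{The others} never manipulate. Among them, $(R^*(0),W,y_0,y_1)$ has subdensity
\[
1-\lambda\psi(r)q(x)-2\ell-s\ell\{(2-s)y_0+(2+s)y_1\}.
\]
\end{itemize}
The last expression is at least $1-\lambda\sqrt{\pi/2}-6a>0$. Together, the two groups give $(R^*(0),W)$ the density $1-\lambda\psi q$. Since $q$ is odd, this is a probability density and $R^*(0)$ is uniform. The ex-ante design is smooth through the cutoff, and $\nu^{\asg}_r$ is continuous there. Units with $x\ge0$ are selected only from the left, and units with $x<0$ only from the right. Hence, Assumptions \ref{ass.reg} and \ref{ass.index} hold.

Half of the challengers redraw, so their subdensity after manipulation is $\ell\{2+s\,\sgn(r)\}$. Therefore $(R,W)$ has density $1+H(R,u'W)$, where
\[
H(r,x)=a\,\sgn(r)\zeta_h(r)j(x)-\lambda\psi(r)q(x).
\]
As $H$ is odd in each argument almost everywhere, $R$ and $W$ have their $P_0$ marginals. This proves (ii).

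Next, we compute the mean of $y_d$ given $(R,W)$, multiplied by $1+H$. The challengers contribute $s\ell\{2+s\,\sgn(r)\}$. The others contribute $-s\ell(2-s)$ if $d=0$ and $-s\ell(2+s)$ if $d=1$. The sum is zero for $d=0$, $r<0$ and for $d=1$, $r>0$. Thus the observed $Y$ is a fair coin independent of $(R,W)$, and the likelihood ratio of one observation is $1+H$. For $d=0$, $r>0$, the sum is $2\ell$, so
\[
E[y_0|R=0_+]=2aP(|X|\le\delta)=2\eps .
\]
Hence, $\Delta=\eps$ and $\tau=-\eps$, which is (i).

\paragraph{Step 2: Assumption \ref{ass.smooth}.}
We have $f_R=1/2$ and $|H|\le1$. The $W$-marginal of $\nu_r$ is therefore dominated by $\mathcal N(0,I_k)$, which gives part (i). On each side of the cutoff,
\[
\nu_r=\mu_0+\zeta_h(r)\mu_1+\zeta_b(r)\mu_2
\]
for signed measures $\mu_i$ that do not depend on $r$. Relative to the law of $Z$ under $P_0$, the density of $\mu_1$ is bounded by $C(a|j(x)|+\lambda)$ and that of $\mu_2$ by $C\lambda$. So $|\mu_1(g)|\le C\eps$ and $|\mu_2(g)|\le C\eps\delta$ when $|g|\le1$ or $g=u'W$. The densities depend on $w$ only through $u'w$, so $\mu_i(v'W)=(v'u)\mu_i(u'W)$ and the same bounds hold for $g=v'W$. The H\"older constant of $\zeta_h$ is $h^{-\beta}$ times that of $\zeta$. The H\"older constant of $r\mapsto\nu_r(g)$ is thus at most a multiple of
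$\eps h^{-\beta}+\eps\delta b^{-\beta}=2/C_1$,
and the multiple depends only on $\beta$. We choose $C_1$ so that this is at most $L$.

\paragraph{Step 3: correlation of two likelihood ratios.}
Let $(X,X')$ be standard normal with correlation $\rho$, independent of a uniform $R$. Put $\kappa(\rho)=E[H(R,X)H(R,X')]$ and $\sigma=\sqrt{1-\rho^2}$. Let $H_m(r)$, $j_m$ and $q_m$ be the coefficients of $H(r,\cdot)$, $j$ and $q$ in the orthonormal Hermite basis. They vanish for even $m$. By Mehler's formula,
\[
\kappa(\rho)=\sum_{m\text{ odd}}c_m\rho^m,\qquad c_m=E[H_m(R)^2].
\]
The term in $\psi$ was chosen to cancel the first coefficient outside a narrow window:
\begin{equation}\label{eq.H1}
H_1(r)=\lambda\,\sgn(r)\zeta_b(r),\qquad\text{so that}\qquad c_1\le\eps^2\delta^2b .
\end{equation}
For the other coefficients, $c_m\le2h(a^2j_m^2+\lambda^2q_m^2)$.

Let $\Gamma(\rho)=\sum_mj_m^2\rho^m=E[j(X)j(X')]$, and let $\phi_\rho$ be the density of $(X,X')$. For $0\le\rho<1$,
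\[
\Gamma(\rho)=2\int_0^\delta\!\!\int_0^\delta\phi_\rho(x,x')\big(1-e^{-2\rho xx'/\sigma^2}\big)\,dx\,dx'
\le\frac{\rho\,\delta^4}{2\pi\sigma^3},
\]
because $\phi_\rho\le1/(2\pi\sigma)$. Also $\Gamma(\rho)\le E[j(X)^2]\le\delta$. Hence, $\Gamma(\rho)\le\delta^4/\max(\delta,\sigma)^3$ and $\Gamma(1/2)\le\delta^4$. The sum $\sum_{m\ge3}j_m^2\rho^m$ is at most $8\rho^3\Gamma(1/2)$ if $\rho\le1/2$, and at most $8\rho^3\Gamma(\rho)$ if $\rho\ge1/2$. In both cases, it is at most $8\rho^3\delta^4/\max(\delta,\sigma)^3$. Moreover, $\sum_{m\ge3}q_m^2\rho^m\le(\pi/2)\rho^3$. For negative $\rho$, all these terms are nonpositive. We conclude that, for every $\rho\in[-1,1]$,
\begin{equation}\label{eq.kappa}
\kappa(\rho)\le c_1\rho+\frac{40\,h\eps^2\delta^2\rho^2}{\max(\delta,\sigma)^3}.
\end{equation}

\paragraph{Step 4: the mixture.}
Take $\delta=\max(18\eps,\delta_k)$. Then $n\le cN(k,\eps)$ implies $n(\eps\delta)^\gamma\le Cc\sqrt k$. The definition of $\delta_k$ gives
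\begin{equation}\label{eq.balance}
\frac1{2\gamma+2}\le\sqrt k\,\delta_k^{\gamma+1}\log(e/\delta_k)=\frac{\log(e/\delta_k)}{\log(ek)}\le1 .
\end{equation}
For $p\ge1$, the function $t^p\log(e/t)$ increases on $(0,1]$. Hence, the lower bound in \eqref{eq.balance} also holds with $\delta$ in place of $\delta_k$, and
\[
nc_1\le Cc\sqrt k,\qquad
nh\eps^2\delta^2\le Cc\sqrt k\,\delta^{2-\gamma}\le Cc\,k\,\delta^3\log(e/\delta).
\]
The same monotonicity gives $\delta^3\log(e/\delta)/\max(\delta,\sigma)^3\le\log(e/\sigma)$. Since $\rho^2=1-\sigma^2\le2\log(1/\sigma)$, we have $\rho^2\log(e/\sigma)\le3\log(1/\sigma)$. So \eqref{eq.kappa} yields
\begin{equation}\label{eq.nk}
n\kappa(\rho)\le nc_1\rho+Cc\,k\log(1/\sigma).
\end{equation}

Let $\rho=u'v$ for independent uniform unit vectors $u$ and $v$. The $\chi^2$ divergence between the averaged law of the sample and its law under $P_0$ satisfies
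\[
1+\chi^2=E[(1+\kappa(\rho))^n]\le E[e^{n\kappa(\rho)}].
\]
If $k=1$, then $\delta=1$ and \eqref{eq.kappa} gives $n\kappa\le Cc$ directly. If $k\ge2$, we use two facts. First, $E[e^{t\rho}]\le e^{t^2/(2k)}$, because the moments of $\rho$ are at most those of $\mathcal N(0,1/k)$. Second, $\sigma^2$ has the Beta$(\frac{k-1}2,\frac12)$ law. In terms of the beta function $\mathrm B$,
\[
E[\sigma^{-k/4}]=\frac{\mathrm B(\frac{3k-4}8,\frac12)}{\mathrm B(\frac{k-1}2,\frac12)} .
\]
This is finite for each $k\ge2$ and tends to $2/\sqrt3$, so it is bounded by an absolute constant $C_0$. For small $c$, \eqref{eq.nk} and the Cauchy--Schwarz and Jensen inequalities give
\[
(1+\chi^2)^2\le E[e^{2nc_1\rho}]\;E[\sigma^{-2Cck}]\le e^{2n^2c_1^2/k}\,C_0^{8Cc}.
\]
The right side tends to one as $c\to0$, uniformly in $k$ and $\eps$. The total variation distance is at most $\sqrt{\chi^2}/2$, which proves (iii). \qed

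\section{Appendix. Proof of Theorem \ref{thm.upper}}\label{apx.upper}

Here $c$ and $C$ depend only on $(\beta,L,B)$. Put $\xi=\eps/B$. With $\bar y=E[Y(0)|R=0_-]$, we have $\Delta=J(Y(0)-\bar y)/f_R(0_+)$. Hence, $|\Delta|\ge\eps$ implies $\|J\|\ge\xi$.

For $\delta\in(0,1]$, let $\mathcal S_\delta$ contain, for all unit vectors $v$, the slabs $\{w:t\le v'w<t+\delta\}$ with $t\in\mathbb R$, and the half-spaces $\{w:v'w\ge t\}$ and $\{w:v'w>t\}$ with $t>\delta^{-1/2}$. By Assumption \ref{ass.smooth}(i) and Chebyshev's inequality,
\begin{equation}\label{eq.small}
\nu_r(W\in S)\le B\delta\qquad\text{for all }S\in\mathcal S_\delta .
\end{equation}
The same bound holds for the limits $\nu_\pm$.

\begin{lemma}\label{lem.three}
Under Assumptions \ref{ass.reg} and \ref{ass.index}, if $\|J\|\ge\xi$, then at least one of the following holds:
\begin{itemize}
\item[(1)] $|J(1)|\ge\lambda_1:=\xi\delta^{3/2}/4$;
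\item[(2)] $|J(W)|\ge\lambda_2:=\xi\delta/4$;
\item[(3)] $|J(W\in S)|\ge\lambda_3:=\xi/4$ for some $S\in\mathcal S_\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (1) and (2) fail. Then $\theta\ne0$, since otherwise $|J(1)|=\|J\|$. Write $A=\{w:v'w\ge t\}$ with $|v|=1$. As $|J(1)|<\xi/4$, the positive and negative parts of $J$ each have mass at least $3\xi/8$. If $|t|>\delta^{-1/2}$, then $A$ or its complement is in $\mathcal S_\delta$, and (3) holds. Otherwise,
\[
\int|v'W-t|\,d|J|=v'J(W)-tJ(1)<\xi\delta/2 .
\]
By Markov's inequality, $|J|$ gives mass less than $\xi/2$ to $\{|v'W-t|\ge\delta\}$. So it gives mass more than $\xi/4$ to one of the slabs $\{t-\delta\le v'W<t\}$ and $\{t\le v'W<t+\delta\}$. The sign of $J$ is constant on each of them, so (3) holds.
\end{proof}

\paragraph{The test.}
Let $K$ be a bounded function supported on $[0,1]$, with $\int K=1$ and $\int t^mK(t)\,dt=0$ for integers $1\le m<\beta$. Put
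\[
K_h(r)=\frac{\sgn(r)}hK\Big(\frac{|r|}h\Big),\qquad \hat J_h(g)=\frac1n\sum_{i=1}^nK_h(R_i)g(W_i).
\]
Assumption \ref{ass.smooth}(ii) and Taylor's theorem give $|E\hat J_h(g)-J(g)|\le Ch^\beta$ for $|g|\le1$ and for $g=v'W$. Taking the supremum over $v$ gives the same bound for the vector $g=W$. For $l=1,2,3$, choose $h_l=(c\lambda_l)^{1/\beta}\le1$ so that this bias is at most $\lambda_l/4$.

Set $\delta=\max\{\xi/(8B),\delta_k\}$. We reject if any of the following occurs:
\begin{itemize}
\item[T1.] $|\hat J_{h_1}(1)|\ge\lambda_1/2$;
\item[T2.] $U:=\frac1{n(n-1)}\sum_{i\ne i'}K_{h_2}(R_i)K_{h_2}(R_{i'})W_i'W_{i'}\ge\lambda_2^2/4$;
\item[T3.] $\delta=\delta_k$ and $\sup_{S\in\mathcal S_\delta}|\hat J_{h_3}(1_S)|\ge\lambda_3/2$.
\end{itemize}
If $\delta>\delta_k$, then \eqref{eq.small} gives $|J(W\in S)|\le\xi/8$, so case (3) cannot occur and T3 is not needed. It suffices to bound, for each test T$l$, the probability that it rejects when $J=0$ and the probability that it accepts in case ($l$). Put
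\[
\Lambda=n(\xi\delta)^\gamma/\sqrt k,\qquad\text{so that}\qquad\Lambda\ge c\,n/N(k,\eps).
\]

\paragraph{T1.}
The variance of $\hat J_{h_1}(1)$ is at most $C/(nh_1)$. By Chebyshev's inequality, both errors are at most $C/(n\lambda_1^\gamma)$. Since $\delta^{-\gamma}\le\delta_k^{-\gamma}\le\sqrt k\log(ek)\le2k$, this is at most $C/\Lambda$.

\paragraph{T2.}
Let $\mu=E\hat J_{h_2}(W)$ and $\Sigma=E[K_{h_2}(R)^2WW']$. The eigenvalues of $\Sigma$ are at most $C/h_2$. We have $EU=|\mu|^2$, and Hoeffding's variance formula gives
\[
\operatorname{Var}U\le\frac{4\mu'\Sigma\mu}n+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{C|\mu|^2}{nh_2}+\frac{Ck}{(nh_2)^2}.
\]
If $J=0$, then $|\mu|\le\lambda_2/4$. In case (2), $|\mu|\ge3\lambda_2/4$. In either event, $EU$ is on the correct side of the threshold by at least $c\max(|\mu|^2,\lambda_2^2)$. Both errors are at most
\[
\frac C{n\lambda_2^\gamma}+\frac{Ck}{(n\lambda_2^\gamma)^2}\le C(\Lambda^{-1}+\Lambda^{-2}).
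\]

\paragraph{T3.}
We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), in the following form. Let $\mathcal F$ be a pointwise measurable class with a bounded envelope $F$. Suppose that, for every finitely supported $Q$ and $x\in(0,1]$, its $L^2(Q)$ covering number at radius $x\|F\|_{Q,2}$ is at most $(A_0/x)^V$, where $A_0\ge e$ and $V\ge1$. If $\sigma>0$ and $\sup_{\mathcal F}Pf^2\le\sigma^2\le PF^2$, then
\[
E\sup_{\mathcal F}|P_nf-Pf|\lesssim\sigma\sqrt{\frac{V\log(A_0\|F\|_{P,2}/\sigma)}n}+\frac{V\|F\|_\infty\log(A_0\|F\|_{P,2}/\sigma)}n
\]
with an absolute constant.

Take $\mathcal F=\{K_{h_3}1_S:S\in\mathcal S_\delta\}$ and $F=|K_{h_3}|$. This class is pointwise measurable. Each $S$ is an intersection of at most two half-spaces, so $\mathcal S_\delta$ has VC dimension at most $Ck$. By van der Vaart and Wellner (1996, Theorem 2.6.4), applied under the measure proportional to $F^2\,dQ$, the covering condition holds with $V\le Ck$ and an absolute $A_0$. Let $C'=2B\|K\|_\infty^2$. Then $PF^2\le C'/h_3$, and \eqref{eq.small} gives $Pf^2\le C'\delta/h_3$. We may take $\sigma^2=\min(C'\delta/h_3,PF^2)$, so that $\|F\|_{P,2}/\sigma\le\delta^{-1/2}$.

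An error requires a deviation of at least $\lambda_3/4$. By Markov's inequality, both errors are at most
\begin{equation}\label{eq.scan}
C\sqrt{\frac{k\delta\log(e/\delta)}{n\xi^\gamma}}+C\,\frac{k\xi\log(e/\delta)}{n\xi^\gamma}.
\end{equation}
Here $\delta=\delta_k$ and $\xi\le8B\delta$. By \eqref{eq.balance}, $k\delta\log(e/\delta)\le\sqrt k\,\delta^{-\gamma}$. So \eqref{eq.scan} is at most $C(\Lambda^{-1/2}+\Lambda^{-1})$.

The sum of the three bounds is below $\alpha$ once $n/N(k,\eps)$ is large enough. \qed

\medskip
For Remark \ref{rem.vc}, run T3 alone over all open and closed half-spaces and $\mathbb R^k$. Either $A$ or its complement has $|J|$-mass at least $\xi/2$. The bound \eqref{eq.scan} then holds with $\delta=1$, and its proof uses only $f_R\le B$ in place of \eqref{eq.small}.

\section{Appendix. Remaining proofs}

\begin{proof}[Proof of Corollary \ref{cor.ci}]
We have $\eps_{n,k}\le1$. The function $\eps^\gamma N(k,\eps)$ is nonincreasing in $\eps$. Hence, Theorem \ref{thm.lower} applies at $\eps=c\eps_{n,k}$ with $\eta=\alpha$ for small $c$. Under $P_0$, an honest interval contains $0$ with probability at least $1-\alpha$. By Theorem \ref{thm.lower}(i) and (iii), it contains $-\eps$ with probability at least $1-2\alpha$. This proves the lower bound.

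For the upper bound, estimate $\nu_+(Y(1))$, $\nu_-(Y(0))$ and $f_R(0_\pm)$ by one-sided kernel averages with kernel $K$ and bandwidth $n^{-1/(2\beta+1)}$. Each has mean squared error at most $Cn^{-2/\gamma}$. Truncate the density estimates below at $1/B$, and let $\hat\tau$ be the difference of the two ratios. Then $|\hat\tau-\tau-\Delta|\le Cn^{-1/\gamma}$ with probability at least $1-\alpha$, and $n^{-1/\gamma}\le\eps_{n,k}$.

Let $\eps=C\eps_{n,k}$ with $C$ large. If $\eps>1$, report $[-1,1]$. Otherwise, Theorem \ref{thm.upper} applies. Report $[-1,1]$ if its test rejects, and $\hat\tau\pm(\eps+Cn^{-1/\gamma})$ if it accepts. When $|\Delta|<\eps$, coverage fails only if the estimation bound fails. When $|\Delta|\ge\eps$, it fails only if the test accepts. When $J=0$, the short interval is reported with probability at least $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.conv}]
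Use Steps 1 and 2 of Appendix \ref{apx.lower} with $\eps=\eps_n$, $\delta=18\eps_n$ and a fixed $u$. Given the scores, the $W_i$ are independent with uniformly bounded third moments. By \eqref{eq.H1}, their means are $\lambda\sgn(R_i)\zeta_b(R_i)u$. Their second-moment matrices equal $I_k$, because $H$ is odd in $x$. The conditional covariance of $\sum_i\omega_iW_i$ is therefore $I_k+O(\lambda^2)$. By the Cauchy--Schwarz inequality, its conditional mean has squared norm at most $\lambda^2\#\{i:|R_i|\le b\}$. The expectation of this bound is $n\lambda^2b\le Cn\eps_n^{2\gamma}\to0$. Lyapunov's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.none}]
Let $\Phi$ be the standard normal distribution function and let $e_m(x)=(-1)^{\lfloor2^m\Phi(x)\rfloor}$ for $m\ge1$. These functions are orthonormal with mean zero under the normal law. Repeat Steps 1 and 2 of Appendix \ref{apx.lower} with $u=1$, $\lambda=0$ and $a=\eps$, and with both $j(x)$ and $s$ replaced by $e_m(x)$. The resulting design satisfies Assumptions \ref{ass.reg} and \ref{ass.smooth} and has $\Delta=\eps$. It favors treatment on $\{e_m=1\}$, a finite union of intervals, and control elsewhere. Its likelihood ratio is $1+\eps\sgn(R)\zeta_h(R)e_m(W)$. By orthogonality, the uniform mixture of the sample laws over $m\le m_0$ has $\chi^2$ divergence at most $2^n/m_0$ from the law under $P_0$. Let $m_0\to\infty$.
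\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\small
\item Canay, I. A., and V. Kamat (2018): ``Approximate Permutation Tests and Induced Order Statistics in the Regression Discontinuity Design,'' \emph{Review of Economic Studies}, 85.
\item Caughey, D., and J. S. Sekhon (2011): ``Elections and the Regression Discontinuity Design: Lessons from Close U.S. House Races, 1942--2008,'' \emph{Political Analysis}, 19.
\item Chen, S. X., and Y.-L. Qin (2010): ``A Two-Sample Test for High-Dimensional Data with Applications to Gene-Set Testing,'' \emph{Annals of Statistics}, 38.
\item Chernozhukov, V., D. Chetverikov, and K. Kato (2014): ``Gaussian Approximation of Suprema of Empirical Processes,'' \emph{Annals of Statistics}, 42.
\item Chow, C. K. (1961): ``On the Characterization of Threshold Functions,'' \emph{Symposium on Switching Circuit Theory and Logical Design}.
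\item De, A., I. Diakonikolas, V. Feldman, and R. A. Servedio (2014): ``Nearly Optimal Solutions for the Chow Parameters Problem and Low-Weight Approximation of Halfspaces,'' \emph{Journal of the ACM}, 61.
\item Diakonikolas, I., J. Diakonikolas, D. M. Kane, P. Wang, and N. Zarifis (2023): ``Near-Optimal Bounds for Learning Gaussian Halfspaces with Random Classification Noise,'' arXiv:2307.08438.
\item Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2022): ``Learning General Halfspaces with General Massart Noise under the Gaussian Distribution,'' \emph{STOC}; arXiv:2108.08767.
\item Eggers, A. C., A. Fowler, J. Hainmueller, A. B. Hall, and J. M. Snyder (2015): ``On the Validity of the Regression Discontinuity Design for Estimating Electoral Effects,'' \emph{American Journal of Political Science}, 59.
\item Fusejima, K., T. Ishihara, and M. Sawada (2023): ``Joint Diagnostic Test of Regression Discontinuity Designs: Multiple Testing Problem,'' arXiv:2205.04345.
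\item Gerard, F., M. Rokkanen, and C. Rothe (2020): ``Bounds on Treatment Effects in Regression Discontinuity Designs with a Manipulated Running Variable,'' \emph{Quantitative Economics}, 11.
\item Hahn, J., P. Todd, and W. van der Klaauw (2001): ``Identification and Estimation of Treatment Effects with a Regression-Discontinuity Design,'' \emph{Econometrica}, 69.
\item Hait, S. (2026): ``Maximum Scores and Treatment Feedback in Regression Discontinuity Designs,'' arXiv:2611.20322.
\item Ingster, Y. I., and I. A. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Ishihara, T., and M. Sawada (2020): ``Manipulation-Robust Regression Discontinuity Designs,'' arXiv:2009.07551, as revised.
\item Lee, D. S. (2008): ``Randomized Experiments from Non-random Selection in U.S. House Elections,'' \emph{Journal of Econometrics}, 142.
\item McCrary, J. (2008): ``Manipulation of the Running Variable in the Regression Discontinuity Design: A Density Test,'' \emph{Journal of Econometrics}, 142.
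\item Rubin, H., and O. Wesler (1958): ``A Note on Convexity in Euclidean $n$-Space,'' \emph{Proceedings of the American Mathematical Society}, 9.
\item van der Vaart, A. W., and J. A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\end{list}

\end{document}
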